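\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Inf}{\mathrm{I}}
\newcommand{\Marg}{\mathrm{Marg}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\Lf}{\mathrm{L}}
\newcommand{\var}{\mathrm{var}}

\title{A Size-Optimal Hierarchy of Lifts for \\ Robust Factored Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
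In a robust factored Markov decision process with independent sub-states, nature selects a product distribution, which makes its problem non-convex. Liu, Wiesemann and Yue replace this model with a lift that updates one sub-state at a time. Since nature can react to the earlier updates, the error of the lift can be almost as large as the entire range of values. We ask how large a lift must be in order to be accurate. We show that it suffices to draw each sub-state $k$ times and to keep one draw at random. This yields a monotone hierarchy of lifts whose transition laws lie within relative entropy $\kappa/(k-1)$ of mixtures of admissible products, where $\kappa$ measures the ambiguity and is at most the logarithm of the number $|\cS|$ of states. For a discount factor $\gamma$, accuracy $\epsilon$ is reached at size $\exp(O(\log^2 |\cS| / [(1-\gamma)^3 \epsilon^2]))$. We prove, without complexity assumptions, that this exponent is optimal up to a constant factor among all polyhedral lifts, provided that the sub-states take sufficiently many values. As a by-product, we remove the number of players from the exponent of the quasi-polynomial algorithm of Aaronson, Impagliazzo and Moshkovitz for free games.

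\textbf{Keywords:} Robust factored Markov decision processes; product ambiguity sets; extended formulations.
\end{abstract}

\section{Introduction}

A factored Markov decision process describes a large system through $N$ sub-states that move independently once the current state and action are given \citep{GKPV03}. If the transition law of each sub-state is only known to lie in a marginal ambiguity set, one obtains a \emph{robust factored Markov decision process} (RFMDP). The natural adversary in this model picks one distribution per sub-state and multiplies them. The set of these products is not convex, and computing a single worst-case expectation is already hard for $N = 2$ \citep[Proposition~4]{LWY24}.

\citet{LWY24} avoid the products by means of a \emph{lift}. They split each transition into $N$ steps, each of which updates one sub-state, and they obtain a model that their mixed-integer linear programming (MILP) scheme can process. The price is a leak of information: nature observes the earlier updates before it selects the later distributions. Their Theorem~8 shows that this leak can erase almost the entire value of a policy. They express the hope that typical instances behave better, but their lift has no parameter that controls its error.

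This paper asks whether the leak can be closed by a larger lift, and how large that lift has to be. Our construction lets nature draw every sub-state $k$ times and observe all draws. Only afterwards is one draw per sub-state selected at random. Nature can still react to what it has seen, but it no longer knows which observations matter.

We make three contributions.
\begin{enumerate}
\item[\emph{(i)}] We introduce a monotone hierarchy of conservative lifts. Its first level is the lift of \citet{LWY24}, and every level is again an RFMDP of the type that their scheme accepts.
\item[\emph{(ii)}] We show that level $k \geq 2$ underestimates the worst-case value of any policy by at most
\[
\sqrt{\frac{\gamma \kappa}{2 (k-1) (1-\gamma)^3}},
\]
where $\kappa \leq \log |\cS|$ is the total information radius of the marginal ambiguity sets.
\item[\emph{(iii)}] We prove that the logarithm of the size of the smallest $\epsilon$-accurate polyhedral lift is
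\[
\Theta \left( \frac{\log^2 |\cS|}{(1-\gamma)^3 \epsilon^2} \right)
\]
in the worst case, and that the hierarchy attains this order. The lower bound holds for all $N \geq 2$, all $\gamma \geq 1/2$ and all sufficiently small $(1-\gamma)\epsilon$, once each sub-state takes at least $(N / [(1-\gamma)^2 \epsilon])^C$ values for an absolute constant $C$.
\end{enumerate}

Several other approaches to product ambiguity sets exist. \citet{DSB11} solve the multilinear subproblems with nonlinear programming. \citet{MHL25} bound them for interval sets through a recursion over the sub-states, which corresponds to the first level of our hierarchy. \citet{SAP25} give an exact method that enumerates products of vertices, whose number can be exponential in the sizes of the sub-state spaces, as well as interval and McCormick relaxations of fixed strength. We are not aware of an earlier quasi-polynomial relaxation for RFMDPs that reaches any prescribed accuracy, or of a lower bound on the size of such relaxations. The distributions generated by the first level are familiar as forward irrelevant products \citep{dCM09} and as semi-random sources \citep{SV86}. \citet{C12} uses exchangeability to connect such weak notions of independence with mixtures of products.

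Our upper bound builds on two known ideas. The first is that subsampling weakens an adaptive adversary, which \citet{BV25} establish for corrupted data sets. The second is the use of the chain rule for mutual information in correlation rounding and in finite de~Finetti theorems \citep{RT12, BH13, BGK24}. De~Finetti theorems assume exchangeability. A rectangular ambiguity set cannot impose this constraint, since it couples the decisions that nature takes after different histories. Our inequality needs no symmetry, it keeps each factor inside its ambiguity set, and its error vanishes together with the ambiguity.

The closest quantitative results concern \emph{free games}, whose values are extremal expectations over particular product ambiguity sets. Using sampling ideas similar to those of \citet{LMM03}, \citet{AIM14} approximate an $N$-player game of size $|\cS|$ in time $|\cS|^{O(N^2 \epsilon^{-2} \log |\cS|)}$ or, alternatively, $|\cS|^{\epsilon^{-O(1)} \log |\cS|}$; see also \citet{BH13} and \citet{BCCF26}. Our hierarchy achieves $|\cS|^{O(\epsilon^{-2} \log |\cS|)}$. On the negative side, \citet{AIM14} and \citet{MR17} derive conditional running time bounds from birthday repetition, and the latter also obtain integrality gaps for the Lasserre hierarchy. \citet{G26} proves a conditional bound for two players whose dependence on $\epsilon$ is essentially optimal. Our lower bound is unconditional, it covers all polyhedral lifts, and it is tight up to a constant factor in the exponent jointly in $N$, $|\cS|$, $\epsilon$ and $\gamma$. Its proof combines the birthday idea with a theorem of \citet{KMR17} and with Kashin representations \citep{K77, LV10}.

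Section~\ref{sec:lifts} defines the hierarchy, Section~\ref{sec:convergence} establishes its rate of convergence, and Section~\ref{sec:optimality} shows that its size is optimal. The formal construction and all proofs are collected in the e-companion.

\textbf{Notation.} We write $\B = \{0, 1\}$ and $[n] = \{1, \ldots, n\}$. The distributions on a finite set $\mathcal{X}$ form the set $\Delta(\mathcal{X})$, and $\Marg_\cN$ denotes the marginal on the sub-states $\cN \subseteq [N]$. The symbols $\Ent$, $\Inf$ and $\KL$ stand for entropy, mutual information and relative entropy. Logarithms are natural unless a base is given. We set $\mathrm{osc}(f) = \max f - \min f$.

\section{Lifts of Factored Ambiguity Sets}\label{sec:lifts}

We adopt the model of \citet{LWY24}. An RFMDP has a finite state space $\cS = \cS_1 \times \cdots \times \cS_N$ with $|\cS_n| \geq 2$, a finite action space $\cA$, an initial distribution $q$, rewards $r : \cS \times \cA \to [0, 1]$ and a discount factor $\gamma \in (0, 1)$. Its marginal ambiguity sets $\cP^n(s, a) \subseteq \Delta(\cS_n)$ are non-empty polytopes. The rewards and marginal sets may be described through MILP-representable features of $(s, a)$; this only plays a role in Section~A of the e-companion.

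Given non-empty compact sets $\mathcal{U}(s, a) \subseteq \Delta(\cS)$, the worst-case value of a policy $\pi : \cS \to \cA$ is its smallest expected total discounted reward over all kernels with $p(\cdot \,|\, s, a) \in \mathcal{U}(s, a)$. The minimum is attained and equals $q^\top v$, where $v$ is the unique solution to
\begin{equation}\label{eq:bellman}
v(s) = r(s, \pi(s)) + \gamma \min_{p \in \mathcal{U}(s, \pi(s))} p^\top v \qquad \forall s \in \cS,
\end{equation}
see \citet{I05} and \citet{NE05}. The \emph{factored value} $\F(\pi)$ and the \emph{non-factored value} $\NF(\pi)$ correspond to the sets
\begin{align*}
\cP^{\F}(s, a) &= \{ p_1 \otimes \cdots \otimes p_N : p_n \in \cP^n(s, a) \;\; \forall n \in [N] \}, \\
\cP^{\NF}(s, a) &= \{ p \in \Delta(\cS) : \Marg_{\{n\}}(p) \in \cP^n(s, a) \;\; \forall n \in [N] \},
\end{align*}
respectively. The lift of \citet{LWY24} draws $s'_1, \ldots, s'_N$ in turn, each from a member of $\cP^n(s, a)$ that may depend on the preceding draws. Its value $\Lf(\pi)$ lies between $\NF(\pi)$ and $\F(\pi)$. In their example with a large gap, the gap disappears under a suitable order of the sub-states. In general, however, no order helps.

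\begin{ex}[Two Machines]\label{ex:machines}
Each of two machines has a sub-state $s_n = (c_n, g_n) \in \{\pm 1\}^2$. In every state, $\cP^n$ contains the distributions under which $c_n$ is uniform and independent of $g_n$, and $|\E [g_n]| \leq \delta$, where $\delta \in (0, 1]$. The reward is $1/2 + (g_1 c_2 + g_2 c_1)/4$. Under any product distribution, the expected reward of the next state is $1/2$. In the lift, nature observes $c_1$ and sets the mean of $g_2$ to $-\delta c_1$, which yields $1/2 - \delta/4$. By symmetry, the reverse order gives the same result.
\end{ex}

To limit such reactions, we hide the relevant draw among several others.

\begin{defi}[$k$-Fold Lift]\label{def:lift}
Fix $(s, a) \in \cS \times \cA$ and $k \in \mathbb{N}$. Consider an array of random variables $X_{n,i} \in \cS_n$, $(n, i) \in [N] \times [k]$, and let $X_{<(n,i)}$ collect the entries that precede $X_{n,i}$ in lexicographic order. The array is \emph{admissible} if the conditional law of each $X_{n,i}$ given $X_{<(n,i)}$ lies in $\cP^n(s, a)$ almost surely. Its \emph{output} is
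\[
Y = (X_{1,T_1}, \ldots, X_{N,T_N}),
\]
where $T_1, \ldots, T_N$ are uniform on $[k]$, mutually independent and independent of the array. We denote by $\cQ_k(s, a)$ the set of output laws of admissible arrays, and by $\Lf_k(\pi)$ the worst-case value of $\pi$ under these sets.
\end{defi}

Worst-case expectations over $\cQ_k(s, a)$ only require linear programs over the marginal sets. Let $\mathsf{M}_{n,i}$ be the operator that eliminates the argument $x_{n,i}$ from a function $f$ via
\[
\mathsf{M}_{n,i} f = \min_{p \in \cP^n(s, a)} \sum_{x_{n,i} \in \cS_n} p(x_{n,i}) \, f(\ldots, x_{n,i}).
\]
Nature chooses a separate distribution after each history, and so backward induction gives
\begin{equation}\label{eq:nested}
\min_{\mu \in \cQ_k(s, a)} \mu^\top v = \mathsf{M}_{1,1} \mathsf{M}_{1,2} \cdots \mathsf{M}_{N,k} \, \bar{v},
\quad \text{where} \quad
\bar{v}(x) = \frac{1}{k^N} \sum_{t \in [k]^N} v(x_{1,t_1}, \ldots, x_{N,t_N}).
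\end{equation}
Section~A of the e-companion implements this recursion as an RFMDP that stores $k$ additional copies of each sub-state and that updates at most one sub-state at random in each step. The factored and non-factored ambiguity sets of that RFMDP coincide.

\begin{obs}\label{obs:hierarchy}
For every policy $\pi$, the following statements hold.
\begin{enumerate}
\item[\emph{(i)}] The non-factored RFMDP from Section~A of the e-companion assigns the value $\Lf_k(\pi)$ to $\pi$.
\item[\emph{(ii)}] We have $\NF(\pi) \leq \Lf(\pi) = \Lf_1(\pi) \leq \Lf_2(\pi) \leq \Lf_3(\pi) \leq \cdots \leq \F(\pi)$.
\end{enumerate}
\end{obs}

\section{Convergence of the Hierarchy}\label{sec:convergence}

The speed of convergence depends on how much information nature can transmit through a single draw. Section~\ref{sec:rate} makes this precise, and Section~\ref{sec:expectations} derives two computational consequences.

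\subsection{Rate of Convergence}\label{sec:rate}

\begin{defi}[Information Radius]
The \emph{information radius} of $\cP^n(s, a)$ and the \emph{total information radius} of the RFMDP are
\[
\kappa_n(s, a) = \min_{c \in \Delta(\cS_n)} \; \max_{p \in \cP^n(s, a)} \KL(p \,\|\, c)
\qquad \text{and} \qquad
\kappa = \max_{(s, a) \in \cS \times \cA} \sum_{n \in [N]} \kappa_n(s, a).
\]
\end{defi}

Choosing $c$ uniform shows that $\kappa \leq \log |\cS|$. The radius is much smaller for narrow confidence regions. If $\cP^n(s, a)$ lies in an $\infty$-norm ball of radius $\delta$ around a positive distribution $\hat{p}$, for instance, then $\kappa_n(s, a) \leq \delta^2 \sum_{x} 1 / \hat{p}(x)$, because the $\chi^2$-divergence dominates the relative entropy.

Our first result shows that every transition law of the $k$-fold lift is close to a mixture of admissible products. The same mixture works for all groups of sub-states at once.

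\begin{thm}[Approximate Independence]\label{thm:kl}
Let $k \geq 2$. For every $\mu \in \cQ_k(s, a)$ there is $\bar{\mu} \in \mathrm{conv} \, \cP^{\F}(s, a)$ such that
\[
\KL \big( \Marg_\cN(\mu) \,\|\, \Marg_\cN(\bar{\mu}) \big) \;\leq\; \frac{1}{k-1} \sum_{n \in \cN} \kappa_n(s, a)
\qquad \forall \cN \subseteq [N].
\]
\end{thm}

Mixtures are of no use to nature, since the objective in~\eqref{eq:bellman} is linear in $p$. Theorem~\ref{thm:kl} therefore bounds the loss in value.

\begin{thm}[Convergence]\label{thm:value}
For every RFMDP, every $k \geq 2$ and every policy $\pi$, we have
\[
0 \;\leq\; \F(\pi) - \Lf_k(\pi) \;\leq\; \epsilon_k,
\qquad \text{where} \quad
\epsilon_k = \sqrt{\frac{\gamma \kappa}{2 (k-1) (1-\gamma)^3}}.
\]
In particular, any maximizer $\pi_k$ of $\Lf_k$ satisfies $\F(\pi_k) \geq \Lf_k(\pi_k) \geq \max_\pi \F(\pi) - \epsilon_k$.
\end{thm}

Thus, a level that is linear in $\log |\cS|$ and polynomial in $1/\epsilon$ and $1/(1-\gamma)$ produces an $\epsilon$-optimal robust policy, together with a valid lower bound on its performance. Like Theorem~8 of \citet{LWY24}, this statement concerns exact values. A value function approximation in the lifted model would add its own error.

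\begin{ex}[Two Machines, Cont'd]
Let $\bar{c}$ be the average of the $k$ draws of $c_1$ in Example~\ref{ex:machines}. These draws are independent fair signs under any strategy. The term $g_1 c_2$ has mean zero, and nature does best by giving every draw of $g_2$ the mean $-\delta \, \mathrm{sign}(\bar{c})$. The worst-case expected reward is therefore $1/2 - (\delta/4) \, \E |\bar{c}|$. Here, $\E |\bar{c}|$ equals $1$, $1/2$, $1/2$ and $3/8$ for $k = 1, \ldots, 4$, and it is asymptotic to $\sqrt{2/(\pi k)}$. Since $\kappa \leq 2 \delta^2$, the order $\sqrt{\kappa / k}$ in Theorem~\ref{thm:value} is attained.
\end{ex}

\subsection{Computation of Worst-Case Expectations}\label{sec:expectations}

For the value function approximations of \citet{LWY24}, the level need not grow with $N$. Let $v = \sum_{j \in [K]} w_j \nu_j$, where the basis function $\nu_j$ only depends on the sub-states $\cN_j \subseteq [N]$. These scopes have the \emph{running intersection property} if for each $j > 1$ there is $j' < j$ with $\cN_j \cap \bigcup_{i < j} \cN_i \subseteq \cN_{j'}$.

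\begin{coro}\label{cor:rip}
For all $k \geq 2$ and $(s, a) \in \cS \times \cA$, we have
\[
0 \;\leq\; \min_{p \in \cP^{\F}(s, a)} p^\top v - \min_{\mu \in \cQ_k(s, a)} \mu^\top v \;\leq\; \sum_{j \in [K]} |w_j| \, \mathrm{osc}(\nu_j) \sqrt{\frac{\sum_{n \in \cN_j} \kappa_n(s, a)}{2 (k-1)}}.
\]
Suppose that the running intersection property holds and that the sub-states are numbered in order of their first appearance in $\cN_1, \ldots, \cN_K$. Then the second minimum can be computed by solving at most $N k m^k$ linear programs over marginal ambiguity sets, where $m = \max_j \prod_{n \in \cN_j} |\cS_n|$.
\end{coro}

The hierarchy also applies to a well-studied problem outside of control. In a \emph{free game}, each of $N$ players receives an independent uniform question from a set $\mathcal{X}_n$ and, without communicating, returns an answer from a set $\mathcal{Y}_n$, $|\mathcal{Y}_n| \geq 2$. The common payoff is given by a table $v : \cS \to [0, 1]$, where $\cS_n = \mathcal{X}_n \times \mathcal{Y}_n$. The value of the game is the largest expected payoff.

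\begin{coro}\label{cor:games}
For $\epsilon \in (0, 1]$, the value of a free game can be approximated to within $\epsilon$ deterministically with $|\cS|^{O(\epsilon^{-2} \log |\cS|)}$ arithmetic operations, where the implied constant does not depend on $N$.
\end{coro}

This removes the factor $N^2$ from the exponent in Theorem~48 of \citet{AIM14}.

\section{Optimality of the Hierarchy}\label{sec:optimality}

The $k$-fold lift has a compact factored description, but it has $|\cS|^{\Theta(k)}$ states. We now ask whether a different construction could be much smaller. It suffices to consider a single action. We call an RFMDP with a single action and unspecified rewards a \emph{factored chain}, and we write $\F(r)$ for its factored value under the rewards $r \in [0, 1]^{\cS}$.

\begin{defi}[Polyhedral Lift]\label{def:general}
A \emph{polyhedral lift} of a factored chain consists of a finite state space $\hat{\cS}$, an initial distribution $\hat{q}$, a discount factor $\hat{\gamma} \in (0, 1)$, non-empty polytopes $\hat{\cP}(\hat{s}) \subseteq \Delta(\hat{\cS})$, $\hat{s} \in \hat{\cS}$, and a linear map $r \mapsto \hat{r} \in \mathbb{R}^{\hat{\cS}}$. The lift is \emph{$\epsilon$-accurate} if its worst-case value $\hat{\Lf}(r)$ under the rewards $\hat{r}$ satisfies
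\[
|\hat{\Lf}(r) - \F(r)| \leq \epsilon \qquad \forall r \in [0, 1]^{\cS}.
\]
Its \emph{size} is $|\hat{\cS}|$ plus the total number of inequalities that describe the sets $\hat{\cP}(\hat{s})$. Equations and auxiliary variables may be used free of charge.
\end{defi}

The definition covers all $k$-fold lifts. With $\hat{\cS} = \cS$, it also covers the vertex, interval and McCormick formulations of \citet{SAP25}. A polyhedral lift need not be conservative or efficiently constructible. Like the constructions just listed, however, it fixes its dynamics before the rewards are known. Without this requirement, it could simply hard-code a worst-case kernel.

\begin{thm}[Optimal Size of Lifts]\label{thm:size}
There are absolute constants $c, C > 0$ with the following properties.
\begin{enumerate}
\item[\emph{(i)}] Consider a factored chain whose marginal sets have at most $|\cS|$ facets each, and let $0 < \epsilon \leq 1/(1-\gamma)$. Then some $k$-fold lift is $\epsilon$-accurate and has size at most
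\[
\exp \left( \frac{C \log^2 |\cS|}{(1-\gamma)^3 \epsilon^2} \right).
\]
\item[\emph{(ii)}] Let $N \geq 2$, $\gamma \in [1/2, 1)$ and $0 < \epsilon \leq c/(1-\gamma)$, and let $\ell \geq C \log_2 (N / [(1-\gamma)^2 \epsilon])$ be an integer. There is a factored chain with $\cS_n = \B^\ell$, $n \in [N]$, whose marginal sets have at most $2 |\cS_n|$ facets each, such that every $\epsilon$-accurate polyhedral lift has size at least
\[
\exp \left( \frac{c \log^2 |\cS|}{(1-\gamma)^3 \epsilon^2} \right).
\]
\end{enumerate}
\end{thm}

The chain in statement~\emph{(ii)} encodes a large system of equations that cannot be satisfied. Half of its sub-states report local assignments for randomly chosen equations, and the other half report noisy information about a global assignment. The chain stops when exactly one pair of reports can be compared, and the rewards record the outcome of that comparison. Three effects determine how large the system can be. Firstly, the number of comparable pairs is quadratic in the total length of the reports, which contributes the factor $\log^2 |\cS|$. Secondly, a comparison only needs to occur about once per effective horizon, which contributes $1/(1-\gamma)$. Finally, one reported bit can speak for $D$ equations if its signal is reduced by a factor of order $\sqrt{D}$, which contributes $D \approx [(1-\gamma) \epsilon]^{-2}$.

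Some condition on $\ell$ is necessary. For $\ell = 1$, each set $\mathrm{conv} \, \cP^{\F}$ has at most $|\cS|$ vertices, and vertex enumeration gives an exact lift of size $O(|\cS|^2)$. Our hard instances also use general polytopes. We do not know whether the same lower bound holds for $\infty$-norm balls.

\newpage
\section*{E-Companion A: Formal Construction of the $k$-Fold Lift}

Let $\Lambda = Nk + N + 2$. A lifted state
\[
(s, a, x, t, \tau) \;\in\; \cS \times \cA \times \cS^k \times [k]^N \times \{0, \ldots, \Lambda - 1\}
\]
records the current state $s$, a stored action $a$, the draws $x = (x_{n,i})$, the selected indices $t$ and a clock $\tau$. Fix default values $a^0$, $x^0$ and $t^0$. The process starts in $(s, a^0, x^0, t^0, 0)$ with $s \sim q$. Its action space is $\cA$, and its discount factor is $\gamma^{1/\Lambda}$. Each step advances the clock by one modulo $\Lambda$ and makes the following change, leaving all other entries as they are.
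\begin{itemize}
\item If $\tau = 0$, the chosen action $\hat{a}$ is stored in $a$, and the reward $r(s, \hat{a})$ is collected.
\item If $\tau = (n-1)k + i$ for $(n, i) \in [N] \times [k]$, then $x_{n,i}$ is drawn from a member of $\cP^n(s, a)$.
\item If $\tau = Nk + n$ for $n \in [N]$, then $t_n$ is drawn uniformly from $[k]$.
\item If $\tau = \Lambda - 1$, each $s_n$ is replaced with $x_{n,t_n}$, and $(a, x, t)$ is reset to $(a^0, x^0, t^0)$.
\end{itemize}
For $\tau \neq 0$, the reward is zero and the chosen action has no effect. A lifted policy thus only matters through its actions $\pi(s)$ in the states $(s, a^0, x^0, t^0, 0)$, and we identify it with $\pi$. At most one sub-state is random in each step, so the marginals determine the joint law.

The construction preserves the feature-based structure of \citet{LWY24}. Let $\phi$ be the original feature map. As lifted features, we use the bits of the lifted state and of $\hat{a}$, the vectors $\phi(s, \hat{a})$ and $\phi(s, a)$, the indicators of the $\Lambda$ clock values, and the bits of $x_{n,t_n}$, $n \in [N]$. The last two groups are computed by small Boolean circuits and are therefore MILP-representable. The marginal set of $x_{n,i}$ depends on the features that determine $\cP^n$, on $x_{n,i}$ itself and on two clock indicators. The update of $s_n$ depends on $s_n$, $x_{n,t_n}$ and one indicator, and the updates of $t_n$ and $\tau$ depend on $O(\log (Nk + 1))$ bits. If $\cA$ is a large set of binary vectors described by integral linear inequalities, then the bits of $a$ can be stored as separate sub-states that depend on four features each. In that case, the unreachable contents $a \notin \cA$ are read as $a^0$.

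\section*{E-Companion B: Proofs}

We omit the argument $(s, a)$ whenever it is fixed.

\medskip
\noindent \textbf{Proof of Observation~\ref{obs:hierarchy}.}
For statement~\emph{(i)}, let $v(s)$ be the worst-case value of $\pi$ in the lifted state $(s, a^0, x^0, t^0, 0)$. We apply the lifted Bellman equation $\Lambda$ times. The last $N + 1$ steps of a cycle turn $v$ into $\bar{v}$, and the preceding $Nk$ steps apply the operators $\mathsf{M}_{n,i}$. Hence $v(s) = r(s, \pi(s)) + \gamma \, \mathsf{M}_{1,1} \cdots \mathsf{M}_{N,k} \bar{v}$. By~\eqref{eq:nested}, this is equation~\eqref{eq:bellman} for the sets $\cQ_k$.

For statement~\emph{(ii)}, the identity $\Lf = \Lf_1$ holds by definition. It remains to show that
\[
\cP^{\F} \subseteq \cQ_{k+1} \subseteq \cQ_k \subseteq \cP^{\NF} \qquad \forall k \in \mathbb{N}.
\]
The first inclusion follows by drawing all $X_{n,i}$ independently from fixed laws $p_n \in \cP^n$. The last one holds because the law of $Y_n$ is a mixture of members of the convex set $\cP^n$.

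For the middle inclusion, note first that $\cQ_k$ is convex. Indeed, the conditional laws of a mixture of admissible arrays are mixtures of their conditional laws, and the output law is linear in the law of the array. Now take an admissible array with $k + 1$ draws per sub-state. For $e \in [k+1]^N$, delete the entries $X_{n,e_n}$, $n \in [N]$. The remaining array is admissible by the tower property and the convexity of the sets $\cP^n$, so its output law $\mu^e$ lies in $\cQ_k$. A uniform index in $[k+1]$ can be generated by deleting a uniform index and choosing uniformly among the rest. The original output law is thus the average of the laws $\mu^e$, and it lies in $\cQ_k$.
\qed

\medskip
The next proof uses the Donsker--Varadhan formula. For distributions $p'$ and $p$ on a finite set, it states that $\KL(p' \,\|\, p) = \sup_g \{ \E_{p'}[g] - \log \E_p[e^g] \}$, where $g$ ranges over all real functions.

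\medskip
\noindent \textbf{Proof of Theorem~\ref{thm:kl}.}
Let $X$ be an admissible array whose output $Y$ has the law $\mu$. Denote by $P_{n,i} \in \cP^n$ the conditional law of $X_{n,i}$ given $X_{<(n,i)}$, and set
\[
P_n = P_{n,T_n} \qquad \text{and} \qquad \bar{\mu} = \E [P_1 \otimes \cdots \otimes P_N] \in \mathrm{conv} \, \cP^{\F}.
\]
Fix a non-empty set $\cN \subseteq [N]$. Write $X_n = (X_{n,1}, \ldots, X_{n,k})$ and $X_{<n} = (X_1, \ldots, X_{n-1})$, and define
\[
W_n = \big( T_1, \ldots, T_n, X_{<(n,T_n)} \big), \qquad
Z_n = (Y_j)_{j \in \cN, \, j > n}, \qquad
\delta_n = \Inf(Y_n ; Z_n \,|\, W_n).
\]
The variable $W_n$ determines $X_{<n}$ and $P_1, \ldots, P_n$. Since $(T_1, \ldots, T_n)$ is independent of $(X, Z_n)$, the conditional law of $Y_n$ given $W_n$ is $P_n$. The same independence and the chain rule give
\begin{equation}\label{eq:dilution}
\delta_n = \frac{1}{k} \sum_{i \in [k]} \Inf(X_{n,i} ; Z_n \,|\, X_{<(n,i)}) = \frac{1}{k} \, \Inf(X_n ; Z_n \,|\, X_{<n}).
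\end{equation}
We show that \emph{(i)} $\sum_{n \in \cN} \delta_n \leq \sum_{n \in \cN} \kappa_n / (k-1)$ and that \emph{(ii)} the relative entropy in the statement is at most $\sum_{n \in \cN} \delta_n$.

For the first step, let $a_n = \Ent(Y_n, Z_n \,|\, X_{<n})$ for $n \in \cN$. Let $n^+$ be the successor of $n$ in $\cN$, and set $a_{n^+} = 0$ if there is none. If $n^+$ exists, then $Z_n = (Y_{n^+}, Z_{n^+})$, and $X_{<n^+}$ contains $(X_{<n}, X_n)$. In either case, we thus have $\Ent(Z_n \,|\, X_{<n}, X_n) \geq a_{n^+}$, and~\eqref{eq:dilution} implies that
\[
k \delta_n \;\leq\; \Ent(Z_n \,|\, X_{<n}) - a_{n^+} \;=\; a_n - a_{n^+} - \Ent(Y_n \,|\, Z_n, X_{<n}).
\]
When we sum over $n \in \cN$, the differences telescope to $a_{\min \cN} \leq \sum_{n \in \cN} \Ent(Y_n)$. Therefore,
\[
k \sum_{n \in \cN} \delta_n
\;\leq\; \sum_{n \in \cN} \Inf(Y_n ; Z_n, X_{<n})
\;\leq\; \sum_{n \in \cN} \Inf(Y_n ; Z_n, W_n)
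\;=\; \sum_{n \in \cN} \big[ \Inf(Y_n ; W_n) + \delta_n \big].
\]
For every $c \in \Delta(\cS_n)$ we have $\Inf(Y_n ; W_n) \leq \E [\KL(P_n \,\|\, c)]$, and so $\Inf(Y_n ; W_n) \leq \kappa_n$. Moving $\sum_{n \in \cN} \delta_n$ to the left-hand side completes the first step.

For the second step, fix a real function $f$ of the sub-states in $\cN$. For $n \in \cN \cup \{0\}$, define the random variable
\[
G_n = \log \sum_{y} e^{f(y, Z_n)} \prod_{j \in \cN, \, j \leq n} P_j(y_j),
\]
where $y = (y_j)_{j \in \cN, \, j \leq n}$ ranges over all values of these sub-states. In particular, $G_0 = f((Y_j)_{j \in \cN})$. Fix $n \in \cN$, let $n^-$ be its predecessor in $\cN \cup \{0\}$, and consider the random function
\[
g(y_n) = \log \sum_{y'} e^{f(y', y_n, Z_n)} \prod_{j \in \cN, \, j < n} P_j(y'_j), \qquad y_n \in \cS_n,
\]
where $y' = (y'_j)_{j \in \cN, \, j < n}$. This function is determined by $(W_n, Z_n)$, and it satisfies $g(Y_n) = G_{n^-}$ as well as $\log \E_{P_n}[e^g] = G_n$. Let $P'_n$ be the conditional law of $Y_n$ given $(W_n, Z_n)$. The Donsker--Varadhan formula yields
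\[
\E [G_{n^-} \,|\, W_n, Z_n] \;=\; \E_{P'_n}[g] \;\leq\; G_n + \KL(P'_n \,\|\, P_n).
\]
The last term has expectation $\delta_n$. Taking expectations and summing over $n \in \cN$, we obtain
\[
\E_\mu[f] \;=\; \E[G_0] \;\leq\; \E [G_{\max \cN}] + \sum_{n \in \cN} \delta_n \;\leq\; \log \E_{\bar{\mu}} [e^f] + \sum_{n \in \cN} \delta_n,
\]
where the last step is Jensen's inequality. Since $f$ was arbitrary, another application of the Donsker--Varadhan formula completes the second step.
\qed

\medskip
\noindent \textbf{Proof of Theorem~\ref{thm:value}.}
The first inequality is part of Observation~\ref{obs:hierarchy}. For the second one, let $\mu(\cdot \,|\, s) \in \cQ_k(s, \pi(s))$ be a kernel that attains $\Lf_k(\pi)$. Theorem~\ref{thm:kl} provides a kernel $\bar{\mu}(\cdot \,|\, s) \in \mathrm{conv} \, \cP^{\F}(s, \pi(s))$ with $\KL(\mu(\cdot \,|\, s) \,\|\, \bar{\mu}(\cdot \,|\, s)) \leq \kappa/(k-1)$ for all $s$. The solution $v$ to~\eqref{eq:bellman} for the sets $\cP^{\F}$ satisfies $v(s) \leq r(s, \pi(s)) + \gamma \bar{\mu}(\cdot \,|\, s)^\top v$. Iterating this inequality shows that the value of $\pi$ under $\bar{\mu}$ is at least $\F(\pi)$.

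By the chain rule, the laws of the first $t$ transitions under $\mu$ and $\bar{\mu}$ have relative entropy at most $t \kappa/(k-1)$. Since the rewards lie in $[0, 1]$, Pinsker's inequality shows that the expected rewards at time $t$ differ by at most $\sqrt{t \kappa / [2(k-1)]}$. The Cauchy--Schwarz inequality then gives
\[
\F(\pi) - \Lf_k(\pi)
\;\leq\; \sqrt{\frac{\kappa}{2(k-1)}} \sum_{t \geq 0} \gamma^t \sqrt{t}
\;\leq\; \sqrt{\frac{\kappa}{2(k-1)} \cdot \sum_{t \geq 0} \gamma^t \cdot \sum_{t \geq 0} t \gamma^t}
\;=\; \epsilon_k.
\]
Finally, $\F(\pi_k) \geq \Lf_k(\pi_k) \geq \Lf_k(\pi) \geq \F(\pi) - \epsilon_k$ for every policy $\pi$.
\qed

\medskip
\noindent \textbf{Proof of Corollary~\ref{cor:rip}.}
The first inequality holds since $\cP^{\F} \subseteq \cQ_k$. For the second one, apply Theorem~\ref{thm:kl} to a minimizer $\mu \in \cQ_k$. The difference of the two minima is at most $(\bar{\mu} - \mu)^\top v = \sum_j w_j (\bar{\mu} - \mu)^\top \nu_j$. Pinsker's inequality for the marginals on $\cN_j$ bounds each summand as claimed.

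For the last claim, we use variable elimination. Sub-states that lie in no scope are numbered last and can be ignored. Let $j(n)$ be the first index with $n \in \cN_{j(n)}$. We show by induction on $j$ that
\begin{equation}\label{eq:bags}
n \in \cN_j \quad \Longrightarrow \quad \cN_j \cap [n] \subseteq \cN_{j(n)}.
\end{equation}
This is clear for $j = j(n)$. If $j > j(n)$, then all members of $[n]$ appear in scopes before $\cN_j$. The running intersection property thus gives $\cN_j \cap [n] \subseteq \cN_{j'} \cap [n]$ for some $j' < j$, and the induction hypothesis applies to $j'$.

We now evaluate~\eqref{eq:nested} for $n = N, \ldots, 1$. Before sub-state $n$ is eliminated, the current function is a sum of terms, each of which only depends on the draws of the sub-states in some set $\cN_j \cap [n]$. This holds initially for $\bar{v} = \sum_j w_j \bar{\nu}_j$. The terms that do not involve sub-state $n$ pass through the operators $\mathsf{M}_{n,i}$ unchanged. By~\eqref{eq:bags}, the sum of the other terms only depends on the draws of the sub-states in $\cN_{j(n)} \cap [n]$, and so it is a table with at most $m^k$ entries. Applying the $k$ operators $\mathsf{M}_{n,i}$ to this table takes at most $k m^k$ linear programs, and it restores the invariant for $n - 1$.
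\qed

\medskip
\noindent \textbf{Proof of Corollary~\ref{cor:games}.}
Let $\cP^n$ contain the distributions on $\mathcal{X}_n \times \mathcal{Y}_n$ with a uniform first marginal. These are the randomized strategies of player $n$, so the value of the game is $\max_{p \in \cP^{\F}} p^\top v$. Set $k = 1 + \lceil \log |\cS| / (2 \epsilon^2) \rceil$. By Theorem~\ref{thm:kl} and Pinsker's inequality, $\max_{\mu \in \cQ_k} \mu^\top v$ is within $\epsilon$ of this value. We compute it by applying~\eqref{eq:nested} to $-v$. The table $\bar{v}$ has $|\cS|^k$ entries, each of which is an average of $k^N \leq |\cS|^k$ numbers. Each operator $\mathsf{M}_{n,i}$ takes a minimum over answers and an average over questions. The total number of operations is $|\cS|^{O(k)}$.
\qed

\medskip
The proof of Theorem~\ref{thm:size} needs three auxiliary results. The \emph{nonnegative rank} $\mathrm{rank}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. For $f : \{\pm 1\}^V \to \mathbb{R}_+$, let $\deg_+(f)$ be the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ coordinates each, and let $\deg(f)$ be the degree of $f$ as a multilinear polynomial. For $x, y \in \B^b$, set $g(x, y) = (-1)^{x_1 + y_1 + x^\top y}$.

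\begin{lem}[{\citealp[Theorem~1.7]{KMR17}}]\label{lem:kmr}
There are constants $c', C' > 0$ with the following property. If $f : \{\pm 1\}^V \to \mathbb{R}_+$ has mean $1$ under the uniform distribution and $b \geq C' \log_2 V$, then the matrix with the entries $f(g(u_1, w_1), \ldots, g(u_V, w_V))$, $u, w \in (\B^b)^V$, has nonnegative rank at least
\[
2^{c' b \, [\deg_+(f + 1/V) - 8 \deg(f)]}.
\]
\end{lem}

\begin{lem}[\citealp{G01, S08}]\label{lem:xor}
There are constants $\Gamma \in \mathbb{N}$ and $\alpha > 0$ such that for all sufficiently large $V$, there is a system of $\Gamma V$ equations with the following properties. Each equation prescribes the product of three distinct coordinates of $x \in \{\pm 1\}^V$. The fraction $\omega(x)$ of violated equations is at least $1/3$ for every $x$. Moreover, there is a linear functional $\tilde{\E}$ with $\tilde{\E}[1] = 1$ and $\tilde{\E}[\omega] = 0$ that is nonnegative on all nonnegative functions of at most $\alpha V$ coordinates.
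\end{lem}

The third result is a form of Kashin's theorem for sign matrices. We include its standard proof.

\begin{lem}\label{lem:kashin}
For $D \in \mathbb{N}$ and $M = 400 D$, there is $U \in \{\pm 1\}^{D \times M}$ such that every $\xi \in \{\pm 1\}^D$ can be written as $\xi = (2 \sqrt{D} / M) \, U y$ for some $y \in [-1, 1]^M$.
\end{lem}

\noindent \textbf{Proof of Lemma~\ref{lem:kashin}.}
Let the columns $U_1, \ldots, U_M$ be independent and uniform on $\{\pm 1\}^D$. Symmetrization and the contraction inequality \citep[Lemma~6.3 and Theorem~4.12]{LT91} each cost a factor of $2$ and give
\[
\E \sup_{\|z\|_2 = 1} \Big| \frac{1}{M} \sum_{h \in [M]} |U_h^\top z| - \E |U_1^\top z| \Big|
\;\leq\; 4 \, \E \Big\| \frac{1}{M} \sum_{h \in [M]} U_h \Big\|_2
\;\leq\; 4 \sqrt{\frac{D}{M}} \;=\; \frac{1}{5}.
\]
Khinchin's inequality states that $\E |U_1^\top z| \geq \|z\|_2 / \sqrt{2}$ \citep{S76}. Hence some realization satisfies $\|U^\top z\|_1 / M \geq \|z\|_2 / 2$ for all $z$. The left-hand side is the support function of $\{ U y / M : y \in [-1, 1]^M \}$. This set therefore contains the Euclidean ball of radius $1/2$, and in particular the vector $\xi / (2 \sqrt{D})$.
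\qed

\medskip
\noindent \textbf{Proof of Theorem~\ref{thm:size}.}
For statement~\emph{(i)}, take $k = 1 + \lceil \log |\cS| / [2 (1-\gamma)^3 \epsilon^2] \rceil$. Since $\epsilon \leq 1/(1-\gamma)$, we have $k = O(\log |\cS| / [(1-\gamma)^3 \epsilon^2])$. The $k$-fold lift is $\epsilon$-accurate by Theorem~\ref{thm:value}. As $2^N \leq |\cS|$, it has $|\cS|^{k+1} k^N \Lambda \leq |\cS|^{3k+3}$ states. Each of its ambiguity sets is a singleton or a copy of a marginal set. Its size is thus at most $|\cS|^{3k+5}$, as required.

We prove statement~\emph{(ii)} in five steps. We fix the parameters, select a hard system of equations, construct the chain, compute its values, and turn any accurate lift into a nonnegative factorization.

\smallskip
\noindent \textbf{Parameters.}
We may assume that $C' \geq 1$ in Lemma~\ref{lem:kmr}. Let $c \leq 1/5000$ and $N' = \lfloor N/2 \rfloor$, and set
\begin{gather*}
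R = \left\lceil \frac{2 N'^2}{1-\gamma} \right\rceil, \qquad
D = \left\lfloor \frac{1}{[5000 (1-\gamma) \epsilon]^2} \right\rfloor \geq 1, \qquad
b = \big\lceil C' \log_2 (R D \ell^2) \big\rceil, \\
m_1 = \left\lfloor \frac{\ell}{6b} \right\rfloor, \qquad
m_2 = \Gamma \left\lfloor \frac{\ell}{2 \Gamma} \right\rfloor, \qquad
J = R \, m_1 m_2 D, \qquad V = J / \Gamma.
\end{gather*}
We have $RD \leq (N / [(1-\gamma)^2 \epsilon])^2$. If $C$ is large enough, then $\ell$ exceeds any given absolute constant and $b \leq \ell/24$. It follows that $m_1 \geq \ell/(12 b)$ and $m_2 \geq \ell/4$, that $V$ exceeds any given absolute constant, and that $J \leq R D \ell^2 \leq 2^b$. Since $R \geq 2 N^2 / [9 (1-\gamma)]$, we also have
\begin{equation}\label{eq:bJ}
bJ \;\geq\; \frac{R D \ell^2}{48} \;\geq\; \frac{(N \ell)^2 D}{216 (1-\gamma)} \;=\; \Omega \left( \frac{\log^2 |\cS|}{(1-\gamma)^3 \epsilon^2} \right).
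\end{equation}

\smallskip
\noindent \textbf{Equations.}
Take the system from Lemma~\ref{lem:xor}, and index its $J$ equations by
\[
j = (\rho, i, i', d) \in [R] \times [m_1] \times [m_2] \times [D].
\]
Let $\var(j, e) \in [V]$, $e \in [3]$, be the variables of equation $j$. For $w \in (\B^b)^V$ and $z \in (\B^b)^3$, let $\omega^w_j(z) \in \B$ indicate whether the values $g(z_e, w_{\var(j,e)})$, $e \in [3]$, violate equation $j$. For $u \in (\B^b)^V$, write $u|_j = (u_{\var(j,e)})_{e \in [3]}$ and
\[
\omega^w(u) \;=\; \frac{1}{J} \sum_j \omega^w_j(u|_j) \;=\; \omega \big( g(u_1, w_1), \ldots, g(u_V, w_V) \big) \;\geq\; \frac{1}{3}.
\]
The function $f = 4 \omega - 1$ is nonnegative, and it has mean $1$ and degree at most $3$. As $\tilde{\E}[f + 1/V] < 0$, we have $\deg_+(f + 1/V) > \alpha V$. Lemma~\ref{lem:kmr} thus yields an absolute constant $c_1 > 0$ with
\begin{equation}\label{eq:rank}
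\mathrm{rank}_+ \big( \omega^w(u) - 1/4 \big)_{u, w} \;\geq\; 2^{c_1 b J}.
\end{equation}

\smallskip
\noindent \textbf{Chain.}
Let $U$ and $M$ be as in Lemma~\ref{lem:kashin}, and let $\chi_t(x) = (-1)^{t^\top x}$ for $t, x \in \B^b$. We use two kinds of reports. Each consists of a label and a content, which we separate by a semicolon.
\begin{itemize}
\item An \emph{equation report} is a tuple $(\rho, i', d; \, z_1, \ldots, z_{m_1})$ with a label in $[R] \times [m_2] \times [D]$ and $z_i \in (\B^b)^3$.
\item A \emph{variable report} is a tuple $(\rho, i, e, t, h; \, \sigma_1, \ldots, \sigma_{m_2})$ with a label in $[R] \times [m_1] \times [3] \times \B^b \times [M]$ and $\sigma_{i'} \in \{\pm 1\}$.
\end{itemize}
We call $\rho$ the \emph{key} of a report. There are at most $1200 \cdot 2^{2b} \cdot 2^{\ell/2} \leq 2^\ell$ reports of either kind, so each kind can be encoded in $\B^\ell$.

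Let $\cP^{\mathrm{eq}}$ be the set of distributions on equation reports with a uniform label. For a distribution $p'$ on variable reports with a uniform label, an equation $j = (\rho, i, i', d)$ and $e \in [3]$, define
\begin{equation}\label{eq:beta}
\beta_{j,e}(x) = 2 \sqrt{D} \; \E_{p'} \big[ U_{dh} \, \chi_t(x) \, \sigma_{i'} \,\big|\, \rho, i, e \big], \qquad x \in \B^b.
\end{equation}
These quantities are linear in $p'$. Let $\cP^{\mathrm{var}}$ be the set of those $p'$ for which every $\beta_{j,e}$ is a probability vector and $\beta_{j,e} = \beta_{j',e'}$ whenever $\var(j, e) = \var(j', e')$. Both sets are polytopes that are described by equations and at most $2^\ell + 3 J 2^b \leq 2^{\ell+1}$ inequalities. We exhibit members of $\cP^{\mathrm{var}}$ in the next step.

A state is \emph{absorbing} if its first $N'$ sub-states encode equation reports, its next $N'$ sub-states encode variable reports, and exactly one pair of an equation report and a variable report shares its key. In an absorbing state, all sub-states stay where they are. In any other state, the first $N'$ sub-states have the marginal set $\cP^{\mathrm{eq}}$, the next $N'$ have the marginal set $\cP^{\mathrm{var}}$, and the remaining sub-state (if $N$ is odd) stays where it is. The chain starts in a fixed non-absorbing state. None of this depends on $w$.

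An equation report and a variable report with the same key determine an equation $j = (\rho, i, i', d)$. We assign to such a pair the cost
\[
\psi^w = \omega^w_j(z_i) + 3 - 6 \sqrt{D} \, U_{dh} \, \chi_t(z_{i,e}) \, \sigma_{i'},
\]
which satisfies $|\psi^w| \leq 10 \sqrt{D}$. Let $r^w \in [0, 1]^{\cS}$ equal $1/2 + \psi^w / (20 \sqrt{D})$ in absorbing states, where $\psi^w$ is the cost of the unique matching pair, and $1/2$ in all other states.

\smallskip
\noindent \textbf{Values.}
For $p \in \cP^{\mathrm{eq}}$ and $p' \in \cP^{\mathrm{var}}$, let $\Phi^w(p, p')$ be the expectation of $\psi^w$ under $p \otimes p'$, conditional on equal keys. Under this conditioning, $(j, e)$ is uniform. Given $(j, e)$, the entry $z_i$ is independent of $(t, h, \sigma_{i'})$, and its law $\zeta_j$ is the conditional law of $z_i$ under $p$ given the label $(\rho, i', d)$. By~\eqref{eq:beta}, we therefore have
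\begin{equation}\label{eq:phi}
\Phi^w(p, p') = \frac{1}{J} \sum_j \E_{z \sim \zeta_j} \Big[ \omega^w_j(z) + \sum_{e \in [3]} \big( 1 - \beta_{j,e}(z_e) \big) \Big].
\end{equation}

We claim that $\Phi^w(p, p') \geq 1/3$. By the definition of $\cP^{\mathrm{var}}$, there is a random $u \in (\B^b)^V$, independent of $z$, such that $u_{\var(j,e)}$ has the law $\beta_{j,e}$ for all $j$ and $e$. Pointwise, we have
\[
\omega^w_j(u|_j) \;\leq\; \omega^w_j(z) + \sum_{e \in [3]} \mathbf{1} [z_e \neq u_{\var(j,e)}].
\]
Taking expectations and averaging over $j$ gives $\Phi^w(p, p') \geq \E [\omega^w(u)] \geq 1/3$.

Next, we associate with each fixed $u \in (\B^b)^V$ two distributions $p_u$ and $p'_u$ that do not depend on $w$. Both have uniform labels. Under $p_u$, the content is $z_i = u|_{(\rho, i, i', d)}$, $i \in [m_1]$. To define $p'_u$, fix $(\rho, i, i', e, t)$ and apply Lemma~\ref{lem:kashin} to the vector with the entries
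\[
\xi_d = \chi_t \big( u_{\var((\rho, i, i', d), e)} \big), \qquad d \in [D].
\]
This yields a vector $y^{\rho, i, i', e, t} \in [-1, 1]^M$. Given the label $(\rho, i, e, t, h)$, let the signs $\sigma_{i'}$ be independent with the means $y^{\rho, i, i', e, t}_h$. Averaging over $h$ and then over $t$ in~\eqref{eq:beta} shows that
\[
\beta_{j,e}(x) = 2^{-b} \sum_{t \in \B^b} \chi_t(x) \, \chi_t(u_{\var(j,e)}) = \mathbf{1} [x = u_{\var(j,e)}].
\]
Hence $p'_u \in \cP^{\mathrm{var}}$, and~\eqref{eq:phi} gives $\Phi^w(p_u, p'_u) = \omega^w(u)$ for all $w$.

Now consider a transition out of a non-absorbing state under any factored kernel. The new keys are independent and uniform, so the probability $\theta$ of absorption does not depend on nature's choice. Given that one pair matches, each other pair matches with probability $1/R$. Since $(1-\gamma)/3 \leq N'^2 / R \leq 1/4$, the union bound gives
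\[
\theta \;\geq\; \frac{N'^2}{R} \left( 1 - \frac{N'^2}{R} \right) \;\geq\; \frac{1-\gamma}{4}.
\]
Condition on the event that the sub-states $n$ and $n'$ form the unique matching pair. This event only depends on the keys, and it is invariant under permutations of $[R]$. The common key is thus uniform, and the conditional expectation of $\psi^w$ is $\Phi^w(p_n, p_{n'})$, where $p_n$ and $p_{n'}$ are the distributions that nature has chosen.

The absorption time is geometric with parameter $\theta$. Let
\[
\lambda \;=\; \frac{1}{20 \sqrt{D}} \sum_{\tau \geq 1} \theta (1-\theta)^{\tau-1} \frac{\gamma^\tau}{1-\gamma}
\;=\; \frac{1}{20 \sqrt{D} (1-\gamma)} \cdot \frac{\gamma \theta}{1 - \gamma + \gamma \theta}.
\]
As $\gamma \theta \geq (1-\gamma)/8$, we have $\lambda \geq 1 / [180 \sqrt{D} (1-\gamma)] \geq 24 \epsilon$. Denote by $o_u \in \mathbb{R}^{\cS}$ the discounted occupancy measure of the factored kernel that uses $p_u$ and $p'_u$ in all non-absorbing states. The preceding paragraphs show that
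\begin{equation}\label{eq:values}
\F(r^w) \geq \frac{1}{2 (1-\gamma)} + \frac{\lambda}{3}
\qquad \text{and} \qquad
(r^w)^\top o_u = \frac{1}{2 (1-\gamma)} + \lambda \, \omega^w(u)
\qquad \forall u, w.
\end{equation}

\smallskip
\noindent \textbf{Factorization.}
This step follows the approach of \citet{Y91} and \citet{BFPS15}. Consider an $\epsilon$-accurate polyhedral lift of size $\Sigma$. The discounted occupancy measures of its admissible kernels are precisely the vectors $x$ for which there are flows $y$ with
\[
x(\hat{s}) \geq 0, \qquad
y(\hat{s}, \cdot) \in x(\hat{s}) \cdot \hat{\cP}(\hat{s}), \qquad
x(\hat{s}) = \hat{q}(\hat{s}) + \hat{\gamma} \sum_{\hat{s}' \in \hat{\cS}} y(\hat{s}', \hat{s})
\qquad \forall \hat{s} \in \hat{\cS}.
\]
The middle condition becomes linear if we multiply the right-hand sides in the description of $\hat{\cP}(\hat{s})$ by $x(\hat{s})$. This is also correct for $x(\hat{s}) = 0$, since $\hat{\cP}(\hat{s})$ is non-empty and bounded. We obtain a linear system with $\Sigma$ inequalities. Let $\mathcal{O} \subseteq \mathbb{R}^{\cS}$ be the image of the occupancy measures under the adjoint of $r \mapsto \hat{r}$. Then $\mathcal{O}$ is a polytope, and $\hat{\Lf}(r) = \min_{o \in \mathcal{O}} r^\top o$.

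Fix $u$. For all $r \in [0, 1]^{\cS}$, we have $\min_{o \in \mathcal{O}} r^\top (o - o_u) \leq \hat{\Lf}(r) - \F(r) \leq \epsilon$. By the minimax theorem, there is $\hat{o}_u \in \mathcal{O}$ with $r^\top (\hat{o}_u - o_u) \leq \epsilon$ for all $r \in [0, 1]^{\cS}$. If $\eta^+_u$ and $\eta^-_u$ denote the positive and negative parts of $\hat{o}_u - o_u$, this means that $\mathbf{1}^\top \eta^+_u \leq \epsilon$. By~\eqref{eq:values}, we can write
\begin{align*}
\lambda \Big( \omega^w(u) - \frac{1}{4} \Big)
\;=\; & \Big[ (r^w)^\top \hat{o}_u - \hat{\Lf}(r^w) \Big]
+ \Big[ \hat{\Lf}(r^w) - \epsilon - \frac{1}{2 (1-\gamma)} - \frac{\lambda}{4} \Big] \\
& + \Big[ (\epsilon - \mathbf{1}^\top \eta^+_u) + (\mathbf{1} - r^w)^\top \eta^+_u + (r^w)^\top \eta^-_u \Big].
\end{align*}
We regard each bracket as a matrix indexed by $(u, w)$. By linear programming duality, the first bracket is the inner product of optimal multipliers for the $\Sigma$ inequalities, which only depend on $w$, with the slacks of these inequalities at a fixed preimage of $\hat{o}_u$. Its nonnegative rank is thus at most $\Sigma$. The second bracket only depends on $w$, and it is at least $\lambda/12 - 2 \epsilon \geq 0$ by~\eqref{eq:values} and the accuracy of the lift. The third bracket has nonnegative rank at most $2 |\cS| + 1$. Together with~\eqref{eq:rank}, this gives
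\[
\Sigma + 2 |\cS| + 2 \;\geq\; 2^{c_1 b J}.
\]
By~\eqref{eq:bJ}, we have $2^{c_1 b J} \geq |\cS|^{c_1 N \ell / 216}$, which is at least $4 |\cS| + 4$ when $C$ is large enough. Hence $\Sigma \geq 2^{c_1 b J - 1} \geq 2^{c_1 b J / 2}$, and statement~\emph{(ii)} follows from~\eqref{eq:bJ} for a sufficiently small constant $c$.
\qed

\end{document}
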